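\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{example}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\DL}{\Sigma_{\mathsf{DL}}}
\newcommand{\chase}{\mathsf{chase}}
\newcommand{\LXG}{\mathsf{LXG}}
\newcommand{\conf}{\mathsf{conf}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\addr}{\mathsf{addr}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\edge}[1]{\xrightarrow{#1}}
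\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\ExpSpace}{\textsc{ExpSpace}}

\title{A Simpler Analysis of the Saturating Chase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard \emph{chase} is the usual way to reason with tuple-generating
dependencies (tgds), but it need not stop. Hanisch and Kr\"otzsch showed that it
stops on \emph{saturating} tgd sets if Datalog rules are applied first. They also
showed that Boolean conjunctive query entailment for such sets of rank $\kappa$ is
$\kappa$-\ExpTime-complete in data complexity, and
$(\kappa-1)$-\ExpSpace-complete if $\kappa\geq 1$ and the sets are
\emph{arboreous} and \emph{path-guarded}. We give simpler, self-contained proofs of
these three results. Naming nulls by Skolem terms confines all chase sequences to
one explicit set of terms, and counting this set yields termination and the time
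bound together. For the space bound, we search for a countermodel of a ground Horn
program by backtracking along a shallow tree. One family of rules gives all lower
bounds. The definitions are the original ones, except that path-guardedness receives
a clause for constants in rule heads. We show that without this clause the space
bound would collapse $\kappa$-\ExpTime{} to $(\kappa-1)$-\ExpSpace.
\end{abstract}

\section{Introduction}

The \emph{chase} repairs a database by adding facts until a given set of constraints
holds~\cite{BV84}. For \emph{tuple-generating dependencies} (tgds), the outcome is a
universal model, from which the answers to conjunctive queries can be read
off~\cite{FKMP05,DNR08}. A repair may introduce new elements, called \emph{nulls},
which call for further repairs, and it is undecidable whether this process
ends~\cite{DNR08,GM14}.

Sufficient conditions for termination have therefore received much attention. Weak
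and joint acyclicity inspect a graph that describes where nulls can
travel~\cite{FKMP05,KR11}. Model-faithful acyclicity and its variant for the
standard chase represent nulls as Skolem terms and look for nested occurrences of a
function symbol~\cite{CG13,CDK17}. These conditions all keep the chase polynomial in
the size of the database. A chase can terminate and still be much larger, as shown
by the encoding of finite sets of Carral et al.~\cite{CDKL19} and its extension to
nested values by Marx and Kr\"otzsch~\cite{MK22}.

Hanisch and Kr\"otzsch~\cite{HK24} found a decidable criterion for this kind of
termination. They define \emph{saturating} tgd sets, assign a \emph{rank} to each,
and obtain three main results:
\begin{enumerate}[label=(\Alph*)]
\item On a saturating set, every standard chase that gives priority to Datalog rules
terminates \cite[Theorem~17]{HK24}.
\item For rank $\kappa$, this chase has at most $\kappa$-exponential size, and query
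entailment is $\kappa$-\ExpTime-complete in data complexity
\cite[Theorems~24 and~25]{HK24}.
\item For \emph{arboreous}, \emph{path-guarded} sets of rank $\kappa\geq 1$, it is
$(\kappa-1)$-\ExpSpace-complete \cite[Section~6]{HK24}.
\end{enumerate}
We know of no proofs other than the original ones. These establish (A) by
contradiction from K\H{o}nig's lemma, and (B) by a separate recurrence and two
hardness constructions, for even and odd ranks. The longest argument is the upper
bound in (C). It uses a non-deterministic chase that forgets facts and later derives
them again with new nulls. Each run must be related to a reference chase by locally
injective homomorphisms. A schedule of rule applications is then extracted from a
``task tree'', and has to be proved both short and executable.

We avoid this machinery by using the standard chase for one purpose only: to learn
which Skolem terms are needed. They lie in a set $U$ that does not depend on the
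order of rule applications. Writing the terms of $U$ as words bounds their number,
which gives (A) and the upper bounds in (B). Once $U$ is known, query entailment is
a question about ground Horn clauses, where nothing is fresh and no order matters.
In case (C), the atoms of each relevant clause lie along one branch of a shallow
tree. Instead of deriving an atom, we look for a model that omits it. Such a model
can be chosen from the root downwards, with only the current branch in memory.

The tools are known, and our contribution is to combine them for this problem.
Skolem terms were used to study termination by Marnette~\cite{Mar09}, and to name
the nulls of the standard chase by Carral et al.~\cite{CDK17}. The definition of $U$
relaxes the ban on nested symbols in~\cite{CG13}, and Zhang et al.~\cite{ZZY15}
bound the size of the Skolem chase through the height of its terms. Our backtracking
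procedure is the pseudo-tree search of Freuder and Quinn~\cite{FQ85}, familiar from
space-efficient algorithms for small tree-depth~\cite{PW16}. The lower bounds adapt
the set encoding of~\cite{CDKL19,HK24}, the stacking of orders
in~\cite{CGP10,ZZY15,MK22}, and the usual simulation of machines in
Datalog~\cite{DEGV01}. From~\cite{HK24} we keep the two inductions that give meaning
to saturation and path-guardedness. Both are proved in full below
(Lemmas~\ref{lem_admissible} and~\ref{lem_local}).

Two details of~\cite{HK24} need attention. First, the original proof of (A) uses a
property of edge labels that is stronger than the condition it cites.
Lemma~\ref{lem_label} derives this property, so (A) and (B) hold with unchanged
definitions. Second, the definition of path-guardedness ignores constants in rule
heads. We prove (C) with an additional clause for this case, which has no effect if
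heads are free of constants. Without the clause, (C) would imply that
$\kappa$-\ExpTime{} equals $(\kappa-1)$-\ExpSpace{}
(Proposition~\ref{prop_constants}).

The paper proceeds as follows:
\begin{itemize}
\item In Section~\ref{sec_graph}, we recall the dependency graph and introduce a
running example that later provides the lower bounds.
\item In Section~\ref{sec_term}, we define $U$, show that it contains all terms of
the chase, and count it. This proves (A).
\item In Section~\ref{sec_rank}, we read off the bounds in (B) from this count, and
match them.
\item In Section~\ref{sec_space}, we prove (C) by a search for countermodels.
\end{itemize}
The appendix contains the complete proofs.

\section{Preliminaries}\label{sec_prelim}

We use \emph{constants}, \emph{nulls}, and \emph{variables} as terms, and write
lists in boldface. An \emph{interpretation} is a set of atoms $p(\vec t)$ that
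contain no variables. If it is finite and has no nulls, it is a \emph{database}.
Conjunctions of atoms are identified with sets.

\paragraph{Rules.}
A \emph{tgd} $\rho$ has the form
$B[\vec x,\vec y]\to\exists\vec v.\,H[\vec y,\vec v]$, where the \emph{body} $B$ and
the \emph{head} $H$ are conjunctions of atoms over variables and constants. The
variables $\vec x,\vec y$ are \emph{universal}, and those in $\vec y$, which body
and head share, form the \emph{frontier}. If $\vec v$ is empty, $\rho$ is a
\emph{Datalog rule}. Throughout, $\Sigma$ is a finite set of tgds and $\DL$ is the
set of its Datalog rules. Distinct tgds are understood to use distinct variables,
and $\rho_v$ is the tgd that contains $v$. A \emph{match} of $\rho$ in an
interpretation $\I$ is a substitution $\sigma$ of the universal variables with
$B\sigma\subseteq\I$. It is \emph{satisfied} if some extension of it maps $H$ into
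$\I$.

\paragraph{The Chase.}
A \emph{chase sequence} starts from a database $\D$. Each step picks an unsatisfied
match $\sigma$ of a tgd, extends it to $\sigma^+$ by distinct fresh nulls for
$\vec v$, and adds $H\sigma^+$. As in~\cite{HK24}, all sequences are \emph{fair}
(each match is eventually satisfied) and \emph{Datalog-first}~\cite{KMR19} (a step
may create nulls only if the current interpretation satisfies $\DL$). We write
$\chase(\Sigma,\D)$ for the union of an arbitrary such sequence. It is a model of
$\Sigma$ and $\D$. A \emph{Boolean conjunctive query} (BCQ) is an existentially
closed conjunction of atoms without nulls. It is entailed by $\Sigma$ and $\D$
exactly if it holds in $\chase(\Sigma,\D)$~\cite{FKMP05,DNR08}.

\paragraph{Names for Nulls.}
We treat existential variables as function symbols, and give the null $v\sigma^+$
the name $v(\vec y\sigma)$. This name is fresh: had $\rho_v$ been applied with the
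same frontier values before, $\sigma$ would be satisfied. The term $v(\vec t)$ has
\emph{root} $v$, and its \emph{$y$-argument} is the entry of $\vec t$ that belongs
to the frontier variable $y$.

\paragraph{Complexity.}
We consider data complexity, so $\Sigma$ and the query are fixed. Completeness for a
class of tgd sets means membership for every set in the class and every BCQ, and
hardness under logspace reductions for at least one such pair. Let $\exp_0(n)=n$ and
$\exp_{k+1}(n)=2^{\exp_k(n)}$. A quantity is \emph{$k$-exponential} if it is at most
$\exp_k(g(|\D|))$ for a polynomial $g$. The classes $k$-\ExpTime{} and
$k$-\ExpSpace{} allow $k$-exponential time and space, and are \textsc{P} and
\textsc{PSpace} for $k=0$. Sums and products of two $k$-exponential quantities are
$k$-exponential. From $A^s=2^{s\log A}$ we get:
\begin{equation}\label{eq_power}
\text{if $A$ is $k$-exponential and $s$ is $l$-exponential, then $A^s$ is
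$\max\{k,l+1\}$-exponential.}
\end{equation}

\section{The Dependency Graph}\label{sec_graph}

The following graph, introduced in~\cite{KR11} and given labels in~\cite{HK24},
describes which symbols can be nested in the name of a null.

\begin{definition}
A \emph{position} is a pair $\tuple{p,i}$ of a predicate and one of its argument
places. Let $\Pos^B_x$ and $\Pos^H_x$ be the sets of body and head positions of a
variable $x$. For an existential variable $v$, let $\Omega_v$ be the least set that
includes $\Pos^H_v$, and that includes $\Pos^H_x$ for every universal variable $x$
with $\Pos^B_x\subseteq\Omega_v$. The vertices of $\LXG(\Sigma)$ are the existential
variables. There is an edge $u\edge{y}v$ if $y$ is in the frontier of $\rho_v$ and
$\Pos^B_y\subseteq\Omega_u$.

By a \emph{component} we mean a strongly connected component of $\LXG(\Sigma)$. We
write $C'\prec C$ if $C'\neq C$ and an edge leads from $C'$ to $C$. For $v\in C$,
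let $\lambda(v)$ be the set of labels of edges from $C$ to $v$. The
\emph{confluence} of $C$ is $\conf(C)=\max_{v\in C}|\lambda(v)|$.
\end{definition}

\begin{example}\label{ex_tree}
For $k\geq 1$, let $\mathcal T_k$ consist of the tgds
\begin{align}
\p{node}_k(x,i)\land\p{next}_{k-1}(i,j)\land\p{bit}(b)
  &\to\exists v_k.\,R_k(x,j,b,v_k)\land R_k(v_k,j,b,v_k)\label{eq_create}\\
R_k(x,j,b,y)\land R_k(x,j',b',x)&\to R_k(y,j',b',y)\label{eq_inherit}\\
\p{node}_k(x,i)\land\p{next}_{k-1}(i,j)\land R_k(x,j,b,y)
  &\to\p{node}_k(y,j)\land\p{child}_k(x,b,y)\label{eq_child}
\end{align}
Given a list $\p{next}_{k-1}$, two bits, and a root node, they build a binary tree
with one level per list element. The graph of $\mathcal T_k$ is the single loop
$v_k\edge{x}v_k$.
\end{example}

\begin{restatable}{lemma}{lemPositions}\label{lem_positions}
Let $t$ be a term that does not occur in $\Sigma$. If $t$ occurs in an
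interpretation, but only at positions in $\Omega_u$, then this remains so when tgds
are applied. In particular, a null with root $u$ occurs in the chase only at
positions in $\Omega_u$, and if it is the $y$-argument of a null with root $v$, then
$u\edge{y}v$ is an edge.
\end{restatable}

\section{Termination by Counting Terms}\label{sec_term}

A tgd set is saturating if its cycles can be cut at edges whose heads, once derived,
are passed on by Datalog rules to later nulls. We restate Definitions~7, 10, and~13
of~\cite{HK24} in a compact form. Paths may repeat vertices and edges.

\begin{definition}
Consider a path $\mathfrak p=u_0\edge{y_1}u_1\edge{y_2}\cdots\edge{y_\ell}u_\ell$
and new variables $\xi_0,\dots,\xi_\ell$. For each $i=1,\dots,\ell$, take a copy of
$\rho_{u_i}$ in which $y_i$ is renamed to $\xi_{i-1}$, $u_i$ is renamed to $\xi_i$,
and all other variables are new. Then $\Path(\mathfrak p)$ is the conjunction of the
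bodies and heads of these copies.

For an edge $e=u\edge{y}v$, we write the head of $\rho_v$ as
$H_e[y,\vec z,v,\vec w]$. Here, the \emph{context} $\vec z$ lists the frontier
variables other than $y$, and $\vec w$ lists the existential variables other
than~$v$.
\end{definition}

\begin{definition}\label{def_saturating}
Let $E$ be a set of edges within a component $C$. A \emph{segment} is a path in $C$
that uses an edge of $E$ in its first step and in no other step, and that ends in
the source of an edge of $E$. We call $C$ \emph{$E$-saturating} if the following
hold.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S_cut} Every cycle in $C$ contains an edge of $E$.
\item\label{S_label} Edges of $E$ with the same target have the same label.
\item\label{S_base} If a segment $\mathfrak p$ of length $\ell$ starts with $e$, and
$H_e[\xi_0,\tilde{\vec z},\xi_1,\tilde{\vec w}]$ is the first head in
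$\Path(\mathfrak p)$, then
\[\DL\models\Path(\mathfrak p)\to
  H_e[\xi_\ell,\tilde{\vec z},\xi_1,\tilde{\vec w}].\]
\item\label{S_step} If $e\in E$ and a path $\mathfrak p\mathfrak p'$ consists of
segments of lengths $\ell$ and $\ell'$, then, for new variables $\vec z',\vec w'$,
\[\DL\models\Path(\mathfrak p\mathfrak p')\land H_e[\xi_\ell,\vec z',\xi_1,\vec w']
  \to H_e[\xi_{\ell+\ell'},\vec z',\xi_{\ell+1},\vec w'].\]
\end{enumerate}
The set $\Sigma$ is \emph{saturating} if each component $C$ is $E_C$-saturating for
some $E_C$.
\end{definition}

\begin{example}\label{ex_saturating}
The set $\mathcal T_k$ is saturating. Let $E$ consist of the loop, which is then the
only segment. Condition~\ref{S_base} holds by the second head atom
of~\eqref{eq_create}, and \ref{S_step} holds by~\eqref{eq_inherit}.
\end{example}

From now on, $\Sigma$ is saturating, the sets $E_C$ are fixed, and $\D$ is a
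database. We first show that a context cannot receive nulls from its own component.
This needs more than \ref{S_label}, which is silent about edges outside $E_C$.

\begin{restatable}{lemma}{lemLabel}\label{lem_label}
If $u\edge{y}v$ is in $E_C$, then $\lambda(v)=\{y\}$.
\end{restatable}

The next definition is the basis of all our upper bounds. It makes no reference to
the chase.

\begin{definition}\label{def_admissible}
A term $t$ has the \emph{key} $\tuple{e,\vec c}$ if $e=u\edge{y}v$ is in some $E_C$,
the root of $t$ is $v$, the root of its $y$-argument is $u$, and $\vec c$ lists its
other arguments. The set $U$ of \emph{admissible terms} is the least set that
contains the constants of $\Sigma$ and $\D$, and every term $t=v(\vec t)$ with
arguments in $U$ such that
\begin{enumerate}[label=(U\arabic*)]
\item\label{U_edge} whenever the $y$-argument of $t$ has a root $u$, there is an
edge $u\edge{y}v$, and
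\item\label{U_key} $t$ does not share a key with any of its proper subterms.
\end{enumerate}
Let $U_C$ be the set of admissible terms with root in $C$.
\end{definition}

A \emph{chain} is a sequence $t_0,\dots,t_m$ of non-constant admissible terms in
which each $t_{i-1}$ is the $y_i$-argument of $t_i$ for some $y_i$. By \ref{U_edge},
the roots and the labels $y_i$ trace a path in $\LXG(\Sigma)$. In the chase,
\ref{S_base} and \ref{S_step} carry a head along such a chain, and so block a second
use of its key.

\begin{restatable}{lemma}{lemAdmissible}\label{lem_admissible}
Every term of $\chase(\Sigma,\D)$ is admissible.
\end{restatable}

It remains to count $U$. Write $C'\prec_{\mathsf{cxt}}C$ if there is an edge
$u\edge{z}v$ with $u\in C'$ such that $v$ is the target of an edge in $E_C$ with a
label other than $z$. By Lemma~\ref{lem_label}, this implies $C'\prec C$. Let $I_C$
consist of the constants in $U$ and the terms in $U_{C'}$ for all $C'\prec C$.
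Define $J_C\subseteq I_C$ in the same way from $\prec_{\mathsf{cxt}}$.

\begin{restatable}{lemma}{lemCount}\label{lem_count}
Suppose that $I_C$ is finite. Let $a$ be the largest size of a frontier in $\Sigma$,
and put
\[
h_C=|C|\cdot\bigl(|E_C|\,(|J_C|+1)^a+1\bigr),\qquad
s_C=\begin{cases}h_C&\text{if }\conf(C)\leq 1,\\
\conf(C)^{h_C}&\text{otherwise.}\end{cases}
\]
Then a chain in $U_C$ has at most $h_C$ terms, and each term of $U_C$ can be written
as a word of length at most $(a+1)s_C$ over $C\cup I_C$. Hence
$|U_C|\leq(|C|+|I_C|+1)^{(a+1)s_C}$.
\end{restatable}

Induction along $\prec$ now gives the first main result.

\begin{restatable}{theorem}{thmTermination}\label{thm_termination}
For a saturating set $\Sigma$ and any database $\D$, every Datalog-first chase
sequence is finite.
\end{restatable}

\section{Complexity by Rank}\label{sec_rank}

The rank of~\cite[Definition~23]{HK24} is the number of exponentials that
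Lemma~\ref{lem_count} produces.

\begin{definition}
By induction along $\prec$, and with $\max\emptyset=0$, let
$r_{\mathsf{in}}(C)=\max\{\rank(C')\mid C'\prec C\}$,
$r_{\mathsf{cxt}}(C)=\max\{\rank(C')\mid C'\prec_{\mathsf{cxt}}C\}$, and
\[
\rank(C)=\begin{cases}
r_{\mathsf{in}}(C)&\text{if }\conf(C)=0,\\
\max\{r_{\mathsf{in}}(C),r_{\mathsf{cxt}}(C)+1\}&\text{if }\conf(C)=1,\\
\max\{r_{\mathsf{in}}(C),r_{\mathsf{cxt}}(C)+2\}&\text{if }\conf(C)\geq 2.
\end{cases}
\]
The \emph{rank} of $\Sigma$ is the largest rank of a component.
\end{definition}

\begin{restatable}{theorem}{thmSize}\label{thm_size}
For every component $C$ of a saturating set $\Sigma$, the number $h_C$ is
$r_{\mathsf{cxt}}(C)$-exponential and $|U_C|$ is $\rank(C)$-exponential. In
particular, the number of nulls in $\chase(\Sigma,\D)$ with root in $C$ is
$\rank(C)$-exponential.
\end{restatable}

For a matching lower bound, we turn the tree of Example~\ref{ex_tree} back into a
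list and repeat.

\begin{example}\label{ex_order}
Number the nodes of a binary tree so that the root is $1$ and the children of $i$
are $2i$ and $2i+1$. The following rules $\mathcal O_k$ compute the successor
relation of this numbering:
\begin{align}
\p{first}(r)\land\p{child}_k(r,0,y)&\to\p{next}_k(r,y)\label{eq_one}\\
\p{child}_k(x,0,y)\land\p{child}_k(x,1,z)&\to\p{next}_k(y,z)\label{eq_even}\\
\p{next}_k(x,x')\land\p{child}_k(x,1,y)\land\p{child}_k(x',0,z)
  &\to\p{next}_k(y,z)\label{eq_odd}
\end{align}
Each layer $\mathcal T_k\cup\mathcal O_k$ turns a list of length $m$ into one of
length $2^m-1$, and raises the rank by one.
\end{example}

After $\kappa$ layers, the list is long enough to index the steps and tape cells of
a machine with $\kappa$-exponential running time.

\begin{restatable}{theorem}{thmTime}\label{thm_time}
Let $\kappa\geq 0$. For saturating sets $\Sigma$ of rank $\kappa$, the size of
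$\chase(\Sigma,\D)$ is $\kappa$-exponential, and BCQ entailment is
$\kappa$-\ExpTime-complete in data complexity.
\end{restatable}

\section{Countermodels in the Tree}\label{sec_space}

We now turn to the fragment in which the last exponential in time can be traded for
space.

\begin{definition}
A saturating set $\Sigma$ is \emph{arboreous} if exactly one component $\hat C$ has
the rank of $\Sigma$, and $\conf(\hat C)\leq 1$. Put $\hat E=E_{\hat C}$. A
\emph{$\hat C$-tgd} is a tgd with an existential variable in $\hat C$. It is an
\emph{$\hat E$-tgd} if one of these variables is the target of an edge in $\hat E$.
A universal variable $x$ is \emph{affected} if
$\Pos^B_x\subseteq\bigcup_{v\in\hat C}\Omega_v$.
\end{definition}

\begin{definition}\label{def_guarded}
Let $\Sigma$ be arboreous. For a relation $\preceq$ on positions, let
$\trianglelefteq$ be the least preorder on variables such that $x\trianglelefteq y$
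whenever one body atom has $x$ and $y$ at positions
$\tuple{p,i}\preceq\tuple{p,j}$. We fix $\preceq$ to be the largest relation such
that, if $\tuple{p,i}\preceq\tuple{p,j}$ and $p(\vec z)$ is a head atom of
$\rho\in\Sigma$, then \emph{none} of the following holds:
\begin{enumerate}[label=(G\arabic*)]
\item\label{G_exist} $z_i\in\hat C$, and $z_j$ is existential but not in $\hat C$;
\item\label{G_new} $z_i\in\hat C$, $z_j$ is universal, and $\rho$ is an
$\hat E$-tgd;
\item\label{G_label} $z_i\in\hat C$, $z_j$ is universal, and
$z_j\notin\lambda(z_i)$;
\item\label{G_copy} $z_i$ and $z_j$ are universal, and $z_i\ntrianglelefteq z_j$;
\item\label{G_const} $z_i$ is in $\hat C$ or is affected, and $z_j$ is a constant.
\end{enumerate}
The set $\Sigma$ is \emph{path-guarded} if, in each of its tgds, any two affected
variables are comparable under $\trianglelefteq$.
\end{definition}

The largest such relation exists because the requirement is preserved under unions.
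Conditions \ref{G_exist}--\ref{G_copy} are those of~\cite{HK24}, and \ref{G_const}
is our addition. The original argument treats $z_i$ and $z_j$ as variables, although
tgds may contain constants. That case cannot be left unrestricted:

\begin{restatable}{proposition}{propConstants}\label{prop_constants}
If \ref{G_const} is omitted, then for each $\kappa\geq 1$ there is an arboreous,
path-guarded set of rank $\kappa$ for which entailment of a fixed BCQ is
$\kappa$-\ExpTime-hard.
\end{restatable}

For the rest of this section, let $\Sigma$ be arboreous and path-guarded, of rank
$\kappa\geq 1$, and put $U_0=U\setminus U_{\hat C}$. The set $U_0$ is small enough
to be stored. The set $U_{\hat C}$ need not be, but each of its terms is built along
a single chain.

\begin{restatable}{lemma}{lemTop}\label{lem_top}
No edge leaves $\hat C$, and $\conf(\hat C)=1$. Each $\hat C$-tgd $\rho$ has a
frontier variable $y_\rho$ such that all existential variables $v$ of $\rho$ satisfy
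$v\in\hat C$ and $\lambda(v)=\{y_\rho\}$. If the $y$-argument of an admissible term
with root $v$ is in $U_{\hat C}$, then $\rho_v$ is a $\hat C$-tgd and
$y=y_{\rho_v}$.
\end{restatable}

We locate a term by listing the uses of $\hat E$-tgds along this chain. The result
corresponds to the term tree of~\cite{HK24}, but is read off from names alone.

\begin{definition}
The \emph{address} $\addr(t)$ of a term $t\in U_0$ is the empty word $\varepsilon$.
If $t=v(\vec t)\in U_{\hat C}$ has $y_{\rho_v}$-argument $s$, then
\[
\addr(t)=\begin{cases}
\addr(s)\cdot\tuple{\rho_v,\vec t}&\text{if $\rho_v$ is an $\hat E$-tgd,}\\
\addr(s)&\text{otherwise,}
\end{cases}
\]
where $\tuple{\rho_v,\vec t}$ counts as one letter. Addresses form a finite tree
with root $\varepsilon$ under the prefix order $\sqsubseteq$. A set of admissible
terms is \emph{local} if their addresses are pairwise comparable. Its address is
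then the longest of these, or $\varepsilon$ if the set is empty. The same notions
apply to a ground atom or clause through the set of its predicate arguments.
\end{definition}

\begin{restatable}{lemma}{lemLocal}\label{lem_local}
In each chase step, the values of the body variables form a local set, and so do the
values of the head variables.
\end{restatable}

The body and the head of a step may lie on different branches. We separate them with
a new predicate $\p{go}_\rho$ for the frontier of each tgd $\rho$.

\begin{definition}
The Horn program $P$ consists of the facts of $\D$ and of all \emph{local} clauses
\[
B\sigma\to\p{go}_\rho(\vec y\sigma)\qquad\text{and}\qquad
\p{go}_\rho(\vec y\sigma)\to\alpha,
\]
where $\rho\in\Sigma$ is $B[\vec x,\vec y]\to\exists\vec v.\,H[\vec y,\vec v]$, the
substitution $\sigma$ maps $\vec x,\vec y$ into $U$, its extension $\sigma^+$ maps
each $v\in\vec v$ to $v(\vec y\sigma)$, and $\alpha\in H\sigma^+$.
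\end{definition}

We regard $P$ as a propositional formula whose variables are the local atoms over
the predicates of $\Sigma$, the query, and the predicates $\p{go}_\rho$. (Facts of
$\D$ with other predicates are irrelevant and can be deleted.) The program may
entail atoms that the chase does not produce. This is harmless, since its clauses
are sound.

\begin{restatable}{lemma}{lemHorn}\label{lem_horn}
A BCQ $q$ is entailed by $\Sigma$ and $\D$ if and only if some substitution $\theta$
into $U$ maps every atom of $q$ to a local atom entailed by $P$.
\end{restatable}

For a local atom $\alpha$, we have $P\not\models\alpha$ exactly if
$P\cup\{\neg\alpha\}$ is satisfiable. The following recursion tests this. Its
arguments are an address $\pi$ and the set $X$ of atoms that have been made true at
proper prefixes of $\pi$.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
$\mathsf{Extend}(\pi,X)$: try all sets $Y$ of local atoms with address $\pi$, and
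return \emph{true} exactly if, for one of them,
\begin{enumerate}[nosep,label=(\roman*)]
\item $X\cup Y$ satisfies all clauses of $P\cup\{\neg\alpha\}$ with address $\pi$,
and
\item $\mathsf{Extend}(\pi',X\cup Y)$ returns \emph{true} for every child $\pi'$ of
$\pi$.
\end{enumerate}}}
\end{center}

It is correct because clauses below different children of $\pi$ share only atoms
that have already been decided.

\begin{restatable}{lemma}{lemSearch}\label{lem_search}
$\mathsf{Extend}(\varepsilon,\emptyset)$ returns \emph{true} if and only if
$P\not\models\alpha$. Both this call and an enumeration of $U$ can be carried out in
$(\kappa-1)$-exponential space.
\end{restatable}

Trying all substitutions $\theta$ gives the upper bound in our last theorem. For
hardness, we reuse the construction behind Theorem~\ref{thm_time}, leave out
$\mathcal O_\kappa$, and run an alternating machine on the last tree.

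\begin{restatable}{theorem}{thmSpace}\label{thm_space}
Let $\kappa\geq 1$. For arboreous sets of rank $\kappa$ that are path-guarded in the
sense of Definition~\ref{def_guarded}, BCQ entailment is
$(\kappa-1)$-\ExpSpace-complete in data complexity.
\end{restatable}

\section{Conclusions and Outlook}

The termination and data complexity results for saturating tgds follow from one
restriction on Skolem terms: no term repeats the key of a subterm. The Datalog-first
strategy is needed only to establish this restriction. After that, the time bound is
a count of words, and the space bound is a satisfiability test along a tree.

Our decision procedure is not a chase, so we obtain no new correctness proof for the
particular chase algorithm of~\cite{HK24}. It also tries all truth assignments at
each address, which is adequate for a space bound but not for an implementation. It
would be useful to know how well a fixed-point computation over the same addresses
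performs in practice. Since path-guardedness enters the upper bound only through
Lemma~\ref{lem_local}, one may also look for weaker syntactic conditions that still
imply this lemma.

\appendix

\section{Proofs for Section~\ref{sec_graph}}

\lemPositions*
\begin{proof}
The term $t$ is neither fresh nor a constant of $\Sigma$, so it can enter a new atom
only as the value of a frontier variable $x$. It then already occurs at all
positions of $\Pos^B_x$. Hence $\Pos^B_x\subseteq\Omega_u$, and so
$\Pos^H_x\subseteq\Omega_u$. This applies to a null with root $u$, which first
appears at the positions $\Pos^H_u$. If such a null is the $y$-argument of a null
with root $v$, then it was matched to $y$, whence $\Pos^B_y\subseteq\Omega_u$.
\end{proof}

\section{Proofs for Section~\ref{sec_term}}

\lemLabel*
\begin{proof}
Let $V$ be the set of targets of $E_C$. We first show that
$\Omega_w\subseteq\Omega_{w'}$ for all $w,w'\in V$. Take edges $e,e'\in E_C$ with
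targets $w,w'$. The edge $e'$ lies on a cycle in $C$. Going around it twice and
cutting before each edge of $E_C$, we find consecutive segments
$\mathfrak p,\mathfrak p'$ such that $\mathfrak p'$ starts with $e'$. Consider
\ref{S_step} for $e$ and $\mathfrak p\mathfrak p'$. In the premise, $\xi_{\ell+1}$
occurs only as the copy of $w'$ and possibly as the label of an edge leaving $w'$,
hence only at positions in $\Omega_{w'}$. View the variables as new constants and
close the premise under $\DL$. The closure contains the conclusion, where
$\xi_{\ell+1}$ occupies all positions of $\Pos^H_w$. By Lemma~\ref{lem_positions},
$\Pos^H_w\subseteq\Omega_{w'}$, and so $\Omega_w\subseteq\Omega_{w'}$. By symmetry,
all vertices of $V$ have outgoing edges with the same labels and targets.

Now let $u'\edge{z}v$ be any edge in $C$. Take a shortest path in $C$ from $V$ to
$u'$, possibly empty, and append this edge. Only the first and the last vertex of
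the result are in $V$. Replacing the first vertex by $v$ gives a cycle in $C$. By
\ref{S_cut} it has an edge in $E_C$, which must be its last edge, since no other
ends in $V$. This edge has target $v$ and label $z$, so $z=y$ by \ref{S_label}.
\end{proof}

\lemAdmissible*
\begin{proof}
We use induction on the chase sequence. Let the null $t$ be created by a step from
the interpretation $\I$. Its arguments are admissible, and \ref{U_edge} holds by
Lemma~\ref{lem_positions}. Suppose that $t$ and a proper subterm $s$ both have the
key $\tuple{e,\vec c}$, where $e=u\edge{y}v\in E_C$.

The terms in $\vec c$ are proper subterms of $s$, so they do not contain $s$. Thus
$s$ lies in the $y$-argument of $t$. There is therefore a chain $t_0,\dots,t_m$ in
which $t_0$ is the $y$-argument of $t_1=s$, and $t_m$ is the $y$-argument of $t$.
Its path starts with $e$ and returns to $u$, so it stays in $C$. Cut this path
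before each edge of $E_C$. We obtain segments $\mathfrak p_1,\dots,\mathfrak p_k$,
where $\mathfrak p_i$ corresponds to $t_{j_i},\dots,t_{j_{i+1}}$ and
$0=j_1<\dots<j_{k+1}=m$.

The nulls $t_1,\dots,t_m$ were created before $t$. The extended matches of these
steps map $\Path(\mathfrak p_1\cdots\mathfrak p_k)$ into $\I$, with
$\xi_j\mapsto t_j$, and likewise for subpaths. Moreover, $\I\models\DL$, since the
chase is Datalog-first. Let $\vec n$ list the other nulls created together with $s$.
Then
\[
H_e[t_{j_{i+1}},\vec c,t_{j_i+1},\vec n]\subseteq\I\qquad\text{for }i=1,\dots,k.
\]
Indeed, \ref{S_base} for $\mathfrak p_1$ gives the case $i=1$, and \ref{S_step} for
$e$ and $\mathfrak p_i\mathfrak p_{i+1}$ leads from $i$ to $i+1$. The match that
creates $t$ has the frontier values $t_m$ and $\vec c$. The case $i=k$ shows that it
is satisfied in $\I$, a contradiction.
\end{proof}

\lemCount*
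\begin{proof}
If a term of $U_C$ has the key $\tuple{e,\vec c}$, then the entries of $\vec c$ are
in $J_C$ by \ref{U_edge}. So there are at most $K=|E_C|(|J_C|+1)^a$ such keys.
Whenever a chain in $U_C$ follows an edge of $E_C$, it arrives at a term with a key,
and these keys are distinct by \ref{U_key}. Removing those at most $K$ edges leaves
at most $K+1$ pieces, each with at most $|C|$ terms by \ref{S_cut}. The chain thus
has at most $h_C$ terms.

By \ref{U_edge}, a term of $U_C$ has at most $\conf(C)$ arguments in $U_C$, and its
other arguments are in $I_C$. Write the term in prefix notation, treating each
element of $I_C$ as one letter. The occurrences of letters from $C$ form a tree with
at most $h_C$ levels and branching at most $\conf(C)$, so there are at most $s_C$ of
them. Each has at most $a$ arguments. The word therefore has length at most
$(a+1)s_C$, and it determines the term.
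\end{proof}

\thmTermination*
\begin{proof}
By Lemma~\ref{lem_count} and induction along $\prec$, the set $U$ is finite. By
Lemma~\ref{lem_admissible}, each step adds a new atom with a predicate of $\Sigma$
and arguments in $U$.
\end{proof}

\section{Proofs for Section~\ref{sec_rank}}\label{app_rank}

\thmSize*
\begin{proof}
By induction along $\prec$, $|I_C|$ is $r_{\mathsf{in}}(C)$-exponential, while
$|J_C|$ and hence $h_C$ are $r_{\mathsf{cxt}}(C)$-exponential. If $\conf(C)=0$, then
$C$ is one vertex without a loop, so $s_C=1$ and the bound of Lemma~\ref{lem_count}
is polynomial in $|I_C|$. The number $s_C$ is $r_{\mathsf{cxt}}(C)$-exponential if
$\conf(C)=1$, and $(r_{\mathsf{cxt}}(C)+1)$-exponential if $\conf(C)\geq 2$. In both
cases, \eqref{eq_power} turns Lemma~\ref{lem_count} into the claimed bound. The last
statement follows from Lemma~\ref{lem_admissible}.
\end{proof}

We prove the lower bounds of Theorems~\ref{thm_time} and~\ref{thm_space} together.
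Let $\mathcal S$ be the following Datalog rules, in which $\p{step}$ and $\p{next}$
are placeholders:
\begin{align}
\p{first}(r)\land\p{at}(p,d)\land\p{init}(d,a,d')\land\p{next}(p,p')
  &\to\p{cell}(r,p,a)\land\p{at}(p',d')\label{eq_init}\\
\p{step}(c,b,c')\land\p{first}(p)\land\p{cell}(c,p,a)
  &\to\p{cell}(c',p,a)\label{eq_left}\\
\p{step}(c,b,c')\land\p{next}(p_1,p_2)\land\p{next}(p_2,p_3)\land{}\quad&\notag\\
\textstyle\bigwedge_{i=1}^3\p{cell}(c,p_i,a_i)\land\p{delta}(b,a_1,a_2,a_3,a)
  &\to\p{cell}(c',p_2,a)\label{eq_move}\\
\p{cell}(c,p,a)\land\p{final}(a)&\to\p{acc}(c)\label{eq_final}\\
\p{step}(c,b,c')\land\p{acc}(c')&\to\p{good}(c,b)\label{eq_good}\\
\p{cell}(c,p,a)\land\p{ex}(a)\land\p{good}(c,b)&\to\p{acc}(c)\label{eq_some}\\
\p{good}(c,0)\land\p{good}(c,1)&\to\p{acc}(c)\label{eq_both}
\end{align}
We form two tgd sets, neither of which has constants in heads.
\begin{itemize}
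\item For $\kappa\geq 0$, the set $\Sigma^{\mathsf{time}}_\kappa$ consists of
$\mathcal S$ and all $\mathcal T_k$ and $\mathcal O_k$ with $1\leq k\leq\kappa$.
Here $\p{next}$ stands for $\p{next}_\kappa$, and $\p{step}(c,b,c')$ for
$\p{next}_\kappa(c,c')\land\p{bit}(b)$.
\item For $\kappa\geq 1$, the set $\Sigma^{\mathsf{space}}_\kappa$ has the same
parts except $\mathcal O_\kappa$. Here $\p{next}$ stands for $\p{next}_{\kappa-1}$,
and $\p{step}$ for $\p{child}_\kappa$.
\end{itemize}

\begin{lemma}\label{lem_hard}
Both sets are saturating of rank $\kappa$, and arboreous with $\hat C=\{v_\kappa\}$
if $\kappa\geq 1$. For a constant $o_1$, entailment of $\p{acc}(o_1)$ is
$\kappa$-\ExpTime-hard for $\Sigma^{\mathsf{time}}_\kappa$ and
$(\kappa-1)$-\ExpSpace-hard for $\Sigma^{\mathsf{space}}_\kappa$.
\end{lemma}
\begin{proof}
\emph{The graph.} The head predicates of $\mathcal S$ do not occur in the other
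rules. Apart from their positions, $\Omega_{v_k}$ consists of positions $1$ and $4$
of $R_k$, position $1$ of $\p{node}_k$, positions $1$ and $3$ of $\p{child}_k$, both
positions of $\p{next}_k$, and position $2$ of $R_{k+1}$ and $\p{node}_{k+1}$, as
far as these predicates are present. So the edges are $v_k\edge{x}v_k$ and, for
$k<\kappa$, $v_k\edge{j}v_{k+1}$. Each $\{v_k\}$ is a component of confluence $1$,
saturating as in Example~\ref{ex_saturating}. Since $j$ is in the context of the
loop, $\{v_k\}$ has rank $k$.

\emph{The trees and lists.} For $m\geq 2$, take the facts $\p{first}(o_1)$,
$\p{bit}(0)$, $\p{bit}(1)$, $\p{next}_0(o_i,o_{i+1})$ for $1\leq i<m$, and
$\p{node}_k(o_1,o_1)$ for $1\leq k\leq\kappa$. Put $m_0=m$ and $m_k=2^{m_{k-1}}-1$,
so that $m_k>\exp_k(m-1)$. We claim that, in the chase, $\p{child}_k$ is a complete
binary tree with root $o_1$ and $m_{k-1}$ levels, and that $\p{next}_k$, if present,
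is a list of $m_k$ distinct terms starting at $o_1$.

Suppose that $\p{next}_{k-1}$ is the list $p_1,\dots,p_{m_{k-1}}$. Let $\ell(i)$ be
the number of binary digits of $i$. Define distinct terms $n_1,\dots,n_{m_k}$ by
$n_1=o_1$ and $n_{2i+b}=v_k(n_i,p_{\ell(i)+1},b)$. The rules
\eqref{eq_create}--\eqref{eq_odd} preserve the property that all atoms with
subscript $k$ have one of the forms
\[
\p{node}_k(n_i,p_{\ell(i)}),\quad R_k(n_i,p_{\ell(i)+1},b,n_{2i+b}),\quad
\p{child}_k(n_i,b,n_{2i+b}),\quad\p{next}_k(n_i,n_{i+1}),
\]
or the form $R_k(n_i,p_l,b,n_i)$ with $l\leq\ell(i)$. The point is that an atom of
this last form cannot serve as $R_k(x,j,b,\cdot)$ in \eqref{eq_create} or
\eqref{eq_child}, where $x=n_i$ forces $j=p_{\ell(i)+1}$. As the chase is a model,
induction on $i$ shows that all atoms of the four displayed forms are present. For
$\p{next}_k$, the rules \eqref{eq_one}, \eqref{eq_even}, and \eqref{eq_odd} cover
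$i=1$, even $i$, and odd $i>1$. This proves the claim.

\emph{The machine.} A language in $\kappa$-\ExpTime{} has a deterministic machine
with $\kappa$-exponential running time $T$. Constructible space $S(n)\geq n$ is
contained in alternating time $O(S(n)^2)$~\cite{CKS81}, so a language in
$(\kappa-1)$-\ExpSpace{} has an alternating machine with $(\kappa-1)$-exponential
running time $T$. In both cases we use the following standard form. There is one
tape, and the state is attached to the scanned symbol. The head starts on cell $2$
and never visits cell $1$. Each configuration has a $0$-successor and a
$1$-successor, which agree for a deterministic machine. Halting configurations are
their own successors. Cell $p\geq 2$ of the $b$-successor is a function $f_b$ of the
current cells $p-1,p,p+1$. The accepting configurations form the least set that
contains those with an accepting state, those with an existential state and an
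accepting successor, and those whose successors are both accepting.

Add to the database all facts $\p{delta}(b,a_1,a_2,a_3,f_b(a_1,a_2,a_3))$, and the
facts $\p{final}(a)$ and $\p{ex}(a)$ for the symbols $a$ that carry an accepting or
an existential state, respectively. Let the initial configuration be
$\gamma_1\cdots\gamma_g\gamma_g\cdots$, where $\gamma_g$ is the blank. Add
$\p{at}(o_1,d_1)$ and $\p{init}(d_i,\gamma_i,d_{\min\{i+1,g\}})$ for $i\leq g$. Let
$L$ be the length of the list $\p{next}$, which is $m_\kappa$ or $m_{\kappa-1}$.
Choose $m$ polynomial in the input length so that $L\geq 2T+3$. The database can be
computed in logarithmic space.

In both tgd sets, $\p{step}$ can be followed from $o_1$ along any sequence of at
most $L-1$ bits. Each term $c$ reached in this way represents a unique
configuration, because either the machine is deterministic or $\p{step}$ is a tree.
By induction, \eqref{eq_init}--\eqref{eq_move} derive only correct cells of this
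configuration. If $c$ is reached in $t\leq T$ steps, they derive its first
$L-1-t\geq T+2$ cells, which include the scanned one. The rules
\eqref{eq_final}--\eqref{eq_both} restate the definition of acceptance. Hence
$\p{acc}(o_1)$ is derived exactly if the machine accepts.
\end{proof}

\thmTime*
\begin{proof}
By Theorem~\ref{thm_size}, $|U|$ is $\kappa$-exponential. The number of atoms and of
chase steps, the cost of finding a step, and the cost of evaluating the query are
polynomial in $|U|+|\D|$. Hardness is part of Lemma~\ref{lem_hard}.
\end{proof}

\section{Proofs for Section~\ref{sec_space}}

\propConstants*
\begin{proof}
Extend $\Sigma^{\mathsf{time}}_\kappa$ by
$\p{node}_\kappa(x,i)\to\p{link}(x,0)\land\p{link}(0,x)$. In each rule of
$\mathcal O_\kappa\cup\mathcal S$, take one new variable $u$, and add
$\p{link}(x,u)\land\p{link}(u,x)$ to the body for every affected variable $x$. The
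graph and the argument for saturation do not change. On the databases of
Lemma~\ref{lem_hard}, these variables $x$ are matched only to nodes of the last
tree, so $u\mapsto 0$ extends every match and the reduction still works.

Conditions \ref{G_exist}--\ref{G_copy} permit both
$\tuple{R_\kappa,1}\preceq\tuple{R_\kappa,4}$ and
$\tuple{\p{link},1}\preceq\tuple{\p{link},2}$. The first pair orders the affected
variables in $\mathcal T_\kappa$. The second gives
$x\trianglelefteq u\trianglelefteq x$ for all affected $x$ in a modified rule. Every
other rule has at most one affected variable.
\end{proof}

\lemTop*
\begin{proof}
Ranks do not decrease along edges, and only $\hat C$ has rank $\kappa$, so no edge
leaves $\hat C$. If $\conf(\hat C)=0$, then $r_{\mathsf{in}}(\hat C)=\kappa\geq 1$,
and another component would have rank $\kappa$. Hence $\conf(\hat C)=1$, and each
vertex of $\hat C$ has an incoming edge from $\hat C$, with a unique label. The
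existential variables of one tgd have incoming edges with the same sources and
labels. This gives the second statement, and the third follows with \ref{U_edge}.
\end{proof}

\lemLocal*
\begin{proof}
We make two observations about a step that applies $\rho$ with $\sigma^+$.
\begin{enumerate}[label=(\alph*)]
\item A universal variable with a value in $U_{\hat C}$ is affected, by
Lemma~\ref{lem_positions}.
\item Suppose that $\rho$ has existential variables. By Lemma~\ref{lem_top}, if
$\rho$ is not a $\hat C$-tgd, all head variables have values in $U_0$. If it is, all
frontier variables except possibly $y_\rho$ have values in $U_0$, and the new nulls
share one address. This address extends $\addr(y_\rho\sigma^+)$, and equals it
unless $\rho$ is an $\hat E$-tgd.
\end{enumerate}
We now show by induction on the chase sequence that all its atoms $p(\vec t)$
satisfy
\begin{equation}\label{eq_invariant}
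\tuple{p,i}\preceq\tuple{p,j}\quad\Longrightarrow\quad
\addr(t_i)\sqsubseteq\addr(t_j).
\end{equation}
In $\D$, all addresses are empty. In a step, the induction hypothesis shows that
$x\trianglelefteq y$ implies $\addr(x\sigma^+)\sqsubseteq\addr(y\sigma^+)$ for body
variables $x,y$. Consider a head atom $p(\vec z)$ with
$\tuple{p,i}\preceq\tuple{p,j}$. We may assume $z_i\sigma^+\in U_{\hat C}$. Then
$z_i$ is in $\hat C$ or, by (a), affected, so $z_j$ is a variable by \ref{G_const}.
There are three cases.
\begin{itemize}
\item If $z_j$ is existential, then \eqref{eq_invariant} follows from (b).
\item If both variables are universal, then $z_i\trianglelefteq z_j$ by
\ref{G_copy}.
\item If $z_i$ is existential and $z_j$ is universal, then $\rho$ is not an
$\hat E$-tgd by \ref{G_new}, and $z_j=y_\rho$ by \ref{G_label}. The two addresses
are equal by (b).
\end{itemize}
This proves \eqref{eq_invariant}. Since the affected variables of a tgd are pairwise
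comparable, so are the addresses of their values. By (a), the other body variables
have values with address $\varepsilon$. This gives the claim for bodies, and hence
for heads of Datalog rules. For all other heads it follows from (b).
\end{proof}

\lemHorn*
\begin{proof}
By Lemmas~\ref{lem_admissible} and~\ref{lem_local}, the clauses that correspond to a
chase step are in $P$. By induction, every atom of the chase is local and entailed
by $P$. If $q$ is entailed, a match of $q$ in the chase therefore provides $\theta$.

Conversely, let $\mathcal M$ be a model of $\Sigma$ and $\D$. Interpret
$\p{go}_\rho$ as the set of frontier values of matches of $\rho$ in $\mathcal M$.
For each such tuple, choose witnesses for the head of $\rho$, and let the function
symbols $\vec v$ return these witnesses. Define them arbitrarily elsewhere. All
clauses of $P$ are true in this expansion of $\mathcal M$. If $P$ entails the atoms
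of $q\theta$, they are true as well, and $\mathcal M\models q$.
\end{proof}

\lemSearch*
\begin{proof}
\emph{Correctness.} Call an atom or clause \emph{below} $\pi$ if its address has
$\pi$ as a prefix, possibly an improper one. We claim that
$\mathsf{Extend}(\pi,X)$ returns \emph{true} exactly if some set of atoms below
$\pi$, added to $X$, satisfies all clauses of $P\cup\{\neg\alpha\}$ below $\pi$. The
address of an atom in a clause is a prefix of the address of the clause. So once $Y$
is chosen, the clauses with address $\pi$ are decided, and the undecided atoms of a
clause below a child $\pi'$ are themselves below $\pi'$. These sets of atoms are
disjoint for different children, so solutions for the children can be combined. The
claim follows by induction from the leaves. For $\pi=\varepsilon$ it is the first
statement.

\emph{Representation.} All components other than $\hat C$ have rank at most
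$\kappa-1$, and $r_{\mathsf{cxt}}(\hat C)\leq\kappa-1$ because $\conf(\hat C)=1$. By
Theorem~\ref{thm_size}, some $N=\exp_{\kappa-1}(g(|\D|))\geq 2$ with a polynomial
$g$ bounds $|\D|$, $|U_0|$, and $h_{\hat C}$. We show that space $N^{O(1)}$
suffices.

Since no edge leaves $\hat C$, the set $U_0$ is closed under subterms. We compute it
bottom-up from Definition~\ref{def_admissible}, storing each term as a symbol with
pointers to its arguments. By Lemma~\ref{lem_count}, a term of $U_{\hat C}$ is a
word of length $O(N)$ over $\hat C\cup U_0$. Given such a word, we can test
\ref{U_edge} and \ref{U_key} for all its subterms, and compute its address, in space
$N^{O(1)}$. By running through all words, we can thus enumerate $U$. Atoms and
clauses are determined by a bounded number of terms. So we can also enumerate the
atoms, the clauses, and the children for a given address, without storing $U$ or
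$P$.

\emph{The stack.} An address has at most $h_{\hat C}\leq N$ letters, which bounds
the depth of the recursion. It remains to bound the sets $Y$. Let $t$ have address
$\pi$. As long as the root of the current term belongs to a $\hat C$-tgd $\rho$ that
is not an $\hat E$-tgd, pass to the $y_\rho$-argument. This keeps the address. The
roots passed are not targets of edges in $\hat E$, so they are distinct by
\ref{S_cut}, and there are at most $|\hat C|$ passes. We end in $U_0$, or in a term
whose tgd and arguments are given by the last letter of $\pi$. Hence $t$ is
determined by $\pi$ and a bounded number of elements of $\hat C\cup U_0$. So
$N^{O(1)}$ terms have address $\pi$, and $N^{O(1)}$ terms have a prefix of $\pi$ as
their address. As arities are fixed, there are $N^{O(1)}$ atoms with address $\pi$,
and each call needs space $N^{O(1)}$.
\end{proof}

\thmSpace*
\begin{proof}
For membership, enumerate the substitutions $\theta$ of Lemma~\ref{lem_horn}, and
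test the atoms of $q\theta$ one at a time by Lemma~\ref{lem_search}.

For hardness, by Lemma~\ref{lem_hard} we need only check that
$\Sigma^{\mathsf{space}}_\kappa$ is path-guarded. Here $\Omega_{v_\kappa}$ consists
of $\tuple{R_\kappa,4}$, $\tuple{\p{child}_\kappa,3}$, and the first positions of
$R_\kappa$, $\p{node}_\kappa$, $\p{child}_\kappa$, $\p{cell}$, $\p{good}$, and
$\p{acc}$. The relation with the two pairs
\[
\tuple{R_\kappa,1}\preceq\tuple{R_\kappa,4}\qquad\text{and}\qquad
\tuple{\p{child}_\kappa,1}\preceq\tuple{\p{child}_\kappa,3}
\]
meets the requirement of Definition~\ref{def_guarded}: in heads, these positions
hold $(x,v_\kappa)$ and $(v_\kappa,v_\kappa)$ in \eqref{eq_create}, $(y,y)$ in
\eqref{eq_inherit}, and $(x,y)$ with $x\trianglelefteq y$ in \eqref{eq_child}. Both
pairs therefore belong to the largest relation. The only rules with more than one
affected variable are \eqref{eq_inherit} and \eqref{eq_child} for $k=\kappa$, where
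these variables are $x\trianglelefteq y$, and \eqref{eq_left}, \eqref{eq_move}, and
\eqref{eq_good}, where they are $c\trianglelefteq c'$.
\end{proof}

\end{document}
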